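# How Much Data Does Slow Feedback Need? The Data–Frequency Tradeoff for Local Stabilization by Smooth Time-Invariant Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations suggest that a learned controller can be updated less often when its model is fitted to more data. We determine the asymptotic rate of this exchange. The task is to locally stabilize a continuous-time plant with a stabilizable linearization, given $N$ noisy measurements of its vector field, under periodic sampling with a zero-order hold. Our lower bounds cover all learning algorithms and all continuously differentiable time-invariant controllers of any finite order. Our upper bounds use an explicit static gain.

For models that are linear in their unknown parameters, an exponentially unstable plant has minimum control frequency $(2\kappa+o(1))/\log N$. For almost every plant with $m$ inputs, $\kappa=a_1+a_{m+1}+a_{2m+1}+\cdots$, where $a_1\ge a_2\ge\cdots$ are the real parts of the unstable eigenvalues. If the rightmost eigenvalues lie on the imaginary axis, with largest Jordan block of size $\nu$, the minimum frequency is of order $N^{-1/(2\nu)}$, up to at most one logarithmic factor. For a planar quadrotor, the order is exactly $N^{-1/8}$. For dynamics drawn from a squared-exponential Gaussian process, $2\kappa/\log N$ is a sharp threshold for stabilization.

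## I. Introduction

A digital controller leaves the plant in open loop between updates. Model errors grow during that time, so a slower controller needs a better model. When the model is learned, data and control frequency therefore become exchangeable resources.

Römer, Brunke, Zhou and Schoellig [1] drew attention to this exchange. They learn continuous-time dynamics with a Gaussian process (GP) and bound the minimum control frequency (MCF) by semidefinite programming. In their quadrotor simulations, a modest increase in frequency replaces a large share of the data. Their conditions are sufficient only, as are the earlier data-driven conditions of [2]. This leaves open how the MCF depends on the amount of data, which plant properties govern that dependence, and whether another algorithm could do much better.

Temporal resolution and sample size have been studied jointly for value estimation [3] and for learning continuous-time regulators [4]. Error tolerance and experiment duration under fast sampling are treated in [5]. Limits of sampled feedback are known for Lipschitz uncertainty [6] and control-dependent noise [7], with no training set involved. Statistical lower bounds for stabilization appear in [8], [9]. These concern static gains and specially constructed discrete-time plants of growing dimension. Our reduction from learning to simultaneous stabilization follows their idea. We also use the classical links between gain margins, interpolation and omitted values [10], [11]. For one input, gain margin theory already suggests that the sum of the unstable eigenvalues is the relevant exponent.

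To our knowledge, no earlier work gives matching bounds on the data required as the control frequency decreases. For periodic sampling and $C^1$ time-invariant controllers, our contributions are:

- For unstable plants without imaginary-axis eigenvalues and linearly parameterized models, we determine the required amount of data up to a constant factor at every sufficiently long period (Theorem 1).
- We identify the exponent $\kappa$ of the exchange (Theorem 2). With several inputs, it generally differs from the sum of unstable eigenvalues that governs data-rate theorems [12], and from that sum divided by $m$.
- For linearly parameterized models, we derive the asymptotic MCF of every stabilizable plant (Theorems 3 and 4). A logarithmic gap remains only for multi-input plants with spectral abscissa zero whose longest imaginary-axis Jordan chains all lie at zero and have odd length at least three.
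- We prove a sharp threshold under the GP prior used in [1] (Theorem 5).

**Notation.** Norms are Euclidean or spectral, $^*$ is the conjugate transpose, and $|E|$ is the outer Lebesgue measure of a set $E$. For a matrix with $r$ rows, $\sigma_{\min}$ is its $r$-th singular value. The positive constants $c,C,T_0$ may change from line to line. They may depend on the plant, the model class, the data distribution and the confidence level, but never on $N$, the period $T$, the learner or the controller. We write $X\asymp Y$ for $cY\le X\le CY$.

## II. Problem Statement

Consider the plant

$$\dot x=h(z),\qquad z=(x,u)\in\mathbb R^n\times\mathbb R^m,$$

where $h$ is $C^1$ and a known equilibrium has been shifted to the origin. Its Jacobian there, $\Theta=[A\;\,B]$, is unknown and stabilizable. Let $\alpha$ be the largest real part of an eigenvalue of $A$. We call $A$ *hyperbolic* if it has no eigenvalue on the imaginary axis.

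**Assumption 1.** The data are $N$ independent pairs $(z^{(i)},h(z^{(i)})+w^{(i)})$. The $z^{(i)}$ are uniform on a compact box $\mathcal Z$ with nonempty interior. The noise $w^{(i)}\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, is independent of $z^{(i)}$.

Until Section IV-E, we use the following model class.

**Assumption 2.** We have $h=f+\Xi\phi$ with an unknown matrix $\Xi$. The functions $f$ and $\phi$ are known, are $C^1$ and vanish at the origin. The components of $\phi$ are linearly independent on $\mathcal Z$ and include the coordinates of $z$.

A *controller* with period $T$ has the form

$$\xi_{k+1}=\pi_1(x(kT),\xi_k),\qquad u(t)=\pi_2(x(kT),\xi_k),\quad t\in[kT,(k+1)T),\tag{1}$$

where $\pi_1,\pi_2$ are $C^1$ and vanish at the origin, and $\xi$ has any finite dimension. It *stabilizes* the plant if the closed loop is locally exponentially stable. A *learner* is a measurable, possibly randomized rule that maps the data and $T$ to a controller. Fix a confidence level $p\in(0,1)$.

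**Definition 1.** A period $T$ is *admissible* for a learner if, for every $\|\Delta\|\le N^{-1/2}$, the learner stabilizes the plant $h(z)+\Delta z$ with probability at least $p$ when given $N$ data points from that plant. The MCF is

$$f_{\min}(N)=\Big(\sup_{\text{learners}}\big|\{T>0:T\text{ is admissible}\}\big|\Big)^{-1}.$$

The perturbations $\Delta$ are at the limit of statistical resolution. They prevent a learner from succeeding by having the exact plant built in. If the admissible periods form an interval $(0,T_{\max}]$, its measure is the usual maximum sampling period. We use the measure because pathological sampling [13] can put holes in this set.

## III. Background

### A. Sampled-Data Systems

Put $\Phi=e^{AT}$, $\Psi=\int_0^Te^{At}dt$ and $\Gamma=\Psi B$. Let $[E_x\;E_\xi]$ and $[K_x\;K_\xi]$ be the Jacobians of $\pi_1$ and $\pi_2$ at the origin. The controller (1) stabilizes the plant if and only if

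$$M=\begin{bmatrix}\Phi+\Gamma K_x&\Gamma K_\xi\\E_x&E_\xi\end{bmatrix}$$

is Schur stable, that is, $\chi(\zeta)=\det(I-\zeta M)$ has no zero in $|\zeta|\le1$. We may thus speak of stabilizing $\Theta$.

We will use a standard perturbation fact. Suppose that $A$ is block diagonal with disjoint block spectra and that $\|A'-A\|\le\epsilon$ is small. Then a similarity $V=I+O(\epsilon)$ makes $A'$ block diagonal, with blocks within $O(\epsilon)$ of those of $A$.

### B. Two Tools from Analysis

**Lemma 1** (Schottky, [14, Ch. XII]). There is an absolute constant $C_S\ge1$ with the following property. If $F$ is holomorphic on $|\zeta|<1$, omits the values $0$ and $1$, and satisfies $|F|\le1$ at some point of $|\zeta|\le1/2$, then $|F|\le C_S$ on $|\zeta|\le1/2$.

This is the usual statement composed with an automorphism of the disc.

An *exponential polynomial* is a finite sum $F(t)=\sum_\lambda P_\lambda(t)e^{\lambda t}$ with polynomials $P_\lambda$. For $F\ne0$, let $a(F)$ be the largest $\operatorname{Re}\lambda$ with $P_\lambda\neq0$. Let $q(F)$ be the largest degree of $P_\lambda$ among the exponents attaining it.

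**Lemma 2.** Let $\mathcal V$ be a finite-dimensional space of exponential polynomials. There are $C,\beta>0$ such that, for every nonzero $F\in\mathcal V$, every unit interval $I$ and every $\delta>0$,

$$\big|\{t\in I:|F(t)|\le\delta\max_I|F|\}\big|\le C\delta^\beta.\tag{2}$$

Moreover, for fixed $F\ne0$, we have $\max_{[k,k+1]}|F|\asymp k^{q(F)}e^{a(F)k}$ for integers $k\ge1$.

*Proof.* Enlarge $\mathcal V$ to the solution space of a constant-coefficient differential equation, of order $d$. This space is translation invariant, so we may take $I=[0,1]$ and $\max_I|F|=1$. By compactness and uniqueness of solutions, $\max_{j<d}|F^{(j)}(t)|\ge c$ and $\max_{j\le d}|F^{(j)}(t)|\le C$ on $I$. Hence $I$ splits into boundedly many intervals, on each of which the real or imaginary part of one derivative has modulus at least $c/4$.

A real function with $|g^{(j)}|\ge1$ on an interval, $j\ge1$, satisfies $|\{|g|\le\delta\}|\le C_j\delta^{1/j}$ there [15]. For $j=0$, the sublevel set is empty when $\delta$ is small. This gives (2). The last claim follows by comparing $\max_{[0,1]}|F(k+\cdot)|$ with the largest coefficient of $F(k+\cdot)$. ∎

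## IV. Methodology

We first describe the learner and bound the set of plants that a single controller can stabilize. We then treat unstable plants, marginal plants and GP models in turn.

### A. Model Learning and Control Design

Let $\hat\Theta$ be the Jacobian at the origin of the least squares fit. The least squares error does not depend on $\Xi$, and $\mathbb E[\phi\phi^{\mathsf T}]\succ0$. Therefore, for large $N$ and data from any plant $h(z)+\Delta z$,

$$\Pr\big(\|\hat\Theta-\Theta-\Delta\|\le CN^{-1/2}\big)\ge p.\tag{3}$$

For control we use a known Lyapunov-equation design, see [16]. Let $\mathcal O$ be the open set of complex pairs $(\Phi,\Gamma)$ such that $\Phi$ has no eigenvalue of modulus $1/2$ and all eigenvalues of larger modulus are controllable. Let the rows of $P$ be a basis of the left invariant subspace of these larger eigenvalues. Define $Z$, $G$, $W\succ0$ and $\mathcal K$ by

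$$P\Phi=Z^{-1}P,\quad G=ZP\Gamma,\quad W=\tfrac14ZWZ^*+GG^*,\quad \mathcal K(\Phi,\Gamma)=-G^*W^{-1}P.\tag{4}$$

Set $\mathcal K=0$ if there are no such eigenvalues or the pair lies outside $\mathcal O$. The gain does not depend on the choice of $P$. It is continuous on $\mathcal O$, real for real pairs, and satisfies $\mathcal K(S^{-1}\Phi S,S^{-1}\Gamma)=\mathcal K(\Phi,\Gamma)S$.

**Lemma 3.** On $\mathcal O$, the matrix $\Phi+\Gamma\mathcal K$ has spectral radius at most $1/2$. The variable $y_k=W^{-1/2}Px_k$ satisfies $\|y_{k+1}\|\le\frac12\|y_k\|$ and $\|u_k\|\le\|y_k\|$ in closed loop.

*Proof.* By (4), $Px_{k+1}=Z^{-1}(I-GG^*W^{-1})Px_k=\frac14WZ^*W^{-1}Px_k$. The two bounds follow from $ZWZ^*\preceq4W$ and $GG^*\preceq W$. On $\ker P$, the closed loop coincides with $\Phi$. ∎

The learner $\mathcal L^*$ discretizes $\hat\Theta$ at period $T$ and applies the static gain $\hat K=\mathcal K(\hat\Phi,\hat\Gamma)$. It needs no knowledge of the spectrum or Jordan structure of $A$.

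For the lower bounds, we remove the data from the problem.

**Lemma 4.** There is $\eta>0$ with the following property. Let $T$ be admissible for some learner, and let $\Delta$ be a random matrix with $\|\Delta\|\le\eta N^{-1/2}$. Then some fixed controller stabilizes $\Theta+\Delta$ with probability at least $p/2$.

*Proof.* The Kullback–Leibler divergence between the data laws of $h$ and $h+\Delta z$ is at most $CN\|\Delta\|^2$. By Pinsker's inequality, their total variation distance is at most $p/2$ for small $\eta\le1$. Hence the learner, when run on data from $h$, stabilizes each $\Theta+\Delta$ with probability at least $p/2$. Average over $\Delta$ and apply Fubini's theorem. ∎

### B. The Plants Stabilized by One Controller

For a stabilizing controller, define the $m\times n$ matrix function

$$H(\zeta)=\zeta\,[K_x\;K_\xi](I-\zeta M)^{-1}\begin{bmatrix}\Psi\\0\end{bmatrix}=\sum_{k\ge1}H_k\zeta^k,\qquad \Lambda=\max_{i,j}\max_{|\zeta|\le1/2}|H_{ji}(\zeta)|.$$

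If the linearized loop starts at rest and a constant disturbance $d$ is added to $\dot x$ on $[0,T)$, then $u_k=H_kd$. Jacobi's formula gives $\partial\chi/\partial B_{ij}=-H_{ji}\chi$.

The next lemma shows that a controller cannot have a large sensitivity $\Lambda$ at many of the plants it stabilizes. Its constant does not depend on the order of the controller.

**Lemma 5.** Fix $A$, $T$ and a controller. Let $B$ be random, and suppose that each entry has conditional density at most $\varrho$ given the others. Then, for all $R>0$,

$$\Pr(\text{the controller stabilizes }[A\;B]\text{ and }\Lambda\ge R)\le nm(1+C_S)\varrho/R.$$

*Proof.* Vary one entry $B_{ij}=\theta$ and fix the rest. This is a rank-one change of $M$, so $\chi_\theta=\chi_0-\theta Q$ for a polynomial $Q(\zeta)$, and $H_{ji}=Q/\chi_\theta$. Let $E$ be the set of stabilized $\theta$ for which $|Q|\ge R|\chi_\theta|$ somewhere in $|\zeta|\le1/2$. By a union bound, it suffices to prove $|E|\le(1+C_S)/R$.

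Take $\theta_1<\theta_2<\theta_3$ in $E$ whose gaps $\delta_1=\theta_2-\theta_1$ and $\delta_2=\theta_3-\theta_2$ are at least $1/R$. Consider

$$F=-\frac{\delta_2\chi_{\theta_1}}{\delta_1\chi_{\theta_3}}.$$

This function is holomorphic and has no zero in the unit disc. It also omits $1$, because $\delta_2\chi_{\theta_1}+\delta_1\chi_{\theta_3}=(\delta_1+\delta_2)\chi_{\theta_2}$.

At a point where $|Q|\ge R|\chi_{\theta_1}|$, we have

$$|\chi_{\theta_3}|\ge\big((\delta_1+\delta_2)R-1\big)|\chi_{\theta_1}|\ge\delta_2R|\chi_{\theta_1}|,$$

so $|F|\le1/(\delta_1R)\le1$. Symmetrically, $|F|\ge\delta_2R$ at a point where $|Q|\ge R|\chi_{\theta_3}|$. Lemma 1 gives $\delta_2\le C_S/R$.

Thus $E\cap[\theta_1+1/R,\infty)$ has diameter at most $C_S/R$ for every $\theta_1\in E$. Letting $\theta_1$ approach $\inf E$ proves the claim. ∎

Instability forces the sensitivity to be large. Suppose that $\alpha>0$, and let $r$ be the number of eigenvalues with positive real part, counted with multiplicity. Let the rows of $\Pi$ be a real orthonormal basis of their left invariant subspace. Define

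$$\Pi A=A_+\Pi,\quad B_+=\Pi B,\quad Z_+=e^{-A_+T},\quad \mathcal R_T=[Z_+B_+\;\cdots\;Z_+^rB_+],\quad \gamma_T=\frac1{\sigma_{\min}(\mathcal R_T)}.$$

Testing $\mathcal R_T$ on a left eigenvector shows that $\gamma_T\ge ce^{\alpha T}$. We allow $\gamma_T=\infty$.

**Lemma 6.** Every stabilizing controller satisfies the following bounds, with $c$ depending only on $n$ and $m$.

(a) $\Lambda\ge c\gamma_T$ for $T\ge T_0$, where $T_0$ depends only on $A$.

(b) $\Lambda\ge c|e^{\lambda T}|/\|B\|$ for each eigenvalue $\lambda$ of $A$ with $|e^{\lambda T}|\ge2$.

*Proof.* Let $\Psi_+=\int_0^Te^{A_+t}dt$, which is invertible and commutes with $Z_+$. The response to the disturbance $d$ above satisfies

$$Z_+^k\Pi x_{k+1}=\Psi_+\Big(\Pi d+\sum_{j=1}^kZ_+^jB_+H_jd\Big).$$

The left side tends to zero, so

$$\sum_{k\ge1}Z_+^kB_+H_k=-\Pi.\tag{5}$$

Cauchy's estimate gives $\|H_k\|\le\sqrt{nm}\,2^k\Lambda$. Choose a unit vector $v$ with $\|v^*\mathcal R_T\|=1/\gamma_T$, and put $s_k=\|v^*(2Z_+)^kB_+\|$. For $T\ge T_0$, the non-leading coefficients of the characteristic polynomial of $2Z_+$ have absolute sum at most $1/2$. Then $\sum s_k<\infty$, and the Cayley–Hamilton theorem gives $\sum_{k>r}s_k\le\frac12\sum_{k\ge1}s_k$. Multiplying (5) by $v^*$ yields

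$$1\le2\sqrt{nm}\,\Lambda\sum_{k=1}^rs_k\le2^{r+2}\sqrt{nm}\,\Lambda/\gamma_T.$$

For (b), multiplying (5) by a left eigenvector of $A_+$ gives $v^*BH(e^{-\lambda T})=-v^*$, where $v$ is now a unit left eigenvector of $A$. Schwarz's lemma gives $\|H(\zeta)\|\le2\sqrt{nm}\,|\zeta|\Lambda$ for $|\zeta|\le1/2$. ∎

### C. Unstable Plants

For a stabilized plant, let $J$ be the peak-to-peak gain of the linearized loop from a disturbance $d(t)$, added to $\dot x$, to $z(t)$.

**Lemma 7.** Let $\alpha>0$. For a sufficiently large $C$, put $L_T=C$ if $A$ is hyperbolic and $L_T=T^C$ otherwise. Let $T\ge T_0$ and $\gamma_T<\infty$. In the non-hyperbolic case, exclude a fixed set of periods of finite measure. If $\hat\Theta$ and $\Theta'$ are within $\epsilon=1/(L_T\gamma_T)$ of $\Theta$, then $\hat K$ stabilizes $\Theta'$ with $J\le L_T\gamma_T$.

*Proof.* Write $X\lesssim Y$ for $X\le C'Y$ in the hyperbolic case and $X\le T^{C'}Y$ otherwise, with $C'$ independent of the choice of $L_T\geq1$. Use coordinates in which $A=\operatorname{diag}(A_u,A_s)$ and $A_u=\operatorname{diag}(A_+,A_0)$. Here $A_s$ is Hurwitz, and $A_0$ has size $n_0$ and imaginary spectrum. Put

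$$Z=e^{-A_uT},\qquad G=\int_0^Te^{-A_ut}dt\,B_u,\qquad \bar{\mathcal R}=[ZG\;\cdots\;Z^{r+n_0}G].$$

*Step 1: we show that $1/\sigma_{\min}(\bar{\mathcal R})\lesssim\gamma_T$.* The upper block of $G$ is $A_+^{-1}(I-Z_+)B_+$. The factor $A_+^{-1}(I-Z_+)$ commutes with $Z_+$ and has a bounded inverse. This settles the hyperbolic case.

Otherwise, let $Z_0,G_0$ be the lower blocks and put $\mathcal R^0=[Z_0G_0\;\cdots\;Z_0^{n_0}G_0]$. Its Gram determinant is an exponential polynomial in $T$ with imaginary exponents. It is nonzero for small $T>0$, because $(A_0,B_0)$ is controllable. By Lemma 2, it exceeds $T^{-C'}$ outside a set of finite measure. Since $\|\mathcal R^0\|\lesssim1$, we have $1/\sigma_{\min}(\mathcal R^0)\lesssim1$ outside that set.

For a polynomial $U(\zeta)=\sum_{k\ge1}u_k\zeta^k$, write $\mathcal E(U)=\sum Z^kGu_k$. Given a unit target vector, choose $U_1$ of degree at most $r$ and coefficient norm $\lesssim\gamma_T$ so that $\mathcal E(U_1)$ matches its upper block. Let $\psi$ be the characteristic polynomial of $Z_+$. For any $U_2$, the vector $\mathcal E(\psi U_2)=\psi(Z)\mathcal E(U_2)$ has zero upper block. The non-leading coefficients of $\psi$ are exponentially small and $\|Z_0^{\pm1}\|\lesssim1$, so $\|\psi(Z_0)^{-1}\|\lesssim1$. Thus some $U_2$ of degree at most $n_0$ and norm $\lesssim\gamma_T$ makes $\mathcal E(U_1+\psi U_2)$ equal to the target.

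*Step 2: we pass to the estimated model.* Since $\epsilon$ is exponentially small in $T$, we can block diagonalize $\hat A$ by a similarity $I+O(\epsilon)$. Gronwall's inequality gives $\|e^{\hat A_st}\|\le C'e^{-ct}$ for $t\geq0$. In the hyperbolic case, it gives the same bound for $e^{-\hat A_ut}$. Otherwise, it turns $\|e^{-A_ut}\|\le C'T^ne^{t/(8T)}$ into $\|e^{-\hat A_ut}\|\le C'T^ne^{t/(4T)}$.

Hence the eigenvalues selected in (4) are exactly those of $e^{\hat A_uT}$, and

$$\sup_{t\le T}\|e^{-\hat A_ut}\|+\int_0^T\|e^{-\hat A_ut}\|dt+\|\hat W\|\lesssim1.\tag{6}$$

Variation of constants gives $\|\hat Z-Z\|+\|\hat G-G\|\lesssim\epsilon$. For large enough $L_T$, replacing $(Z,G)$ by $(\hat Z,\hat G)$ therefore reduces $\sigma_{\min}(\bar{\mathcal R})$ by at most half. Since $\hat Z\hat W\hat Z^*=\sum_{k\ge1}4^{1-k}\hat Z^k\hat G\hat G^*\hat Z^{*k}$, Step 1 yields

$$\|\hat W^{-1/2}\hat Z^{-1}\|\lesssim\gamma_T.\tag{7}$$

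*Step 3: we bound the gain of the estimated loop.* Start $\dot x=\hat\Theta z+d$ at rest, with $\sup\|d\|\le1$. By Lemma 3,

$$\|y_{k+1}\|\le\tfrac12\|y_k\|+\Big\|\hat W^{-1/2}\hat Z^{-1}\int_0^Te^{-\hat A_ut}d_u(kT+t)\,dt\Big\|.$$

By (6) and (7), the vectors $y_k$, $u_k$ and $x_u(kT)$ have norm $\lesssim\gamma_T$. Integrating $x_u$ backward from the next sampling instant, and $x_s$ forward from zero, gives the same bound at all times. The peak-to-peak gain is therefore $\hat J\lesssim\gamma_T$.

*Step 4: we apply small gain.* Choose $L_T$ so that $2\epsilon\hat J\le1/2$. The plant $\Theta'$ corresponds to $d=(\Theta'-\hat\Theta)z$. By causality and Step 3, its trajectories are bounded. The free response of the estimated loop decays, so restarting at late sampling instants gives $\limsup\|z\|\le\frac12\limsup\|z\|$. Thus the linear loop with $\Theta'$ is stable, and its gain is at most $2\hat J\le L_T\gamma_T$. ∎

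**Theorem 1.** Let Assumptions 1 and 2 hold, with $\alpha>0$ and $T\ge T_0$.

(a) If $N\le c\gamma_T^2$, then $T$ is not admissible for any learner.

(b) If $A$ is hyperbolic and $N\ge C\gamma_T^2$, then $T$ is admissible for $\mathcal L^*$.

*Proof.* Part (b) follows from (3) and Lemma 7.

For (a), let $\Delta=[0\;\Delta_B]$, where the entries of $\Delta_B$ are independent and uniform on $[-b,b]$ with $b=\eta(4nmN)^{-1/2}$. This perturbation changes $\sigma_{\min}(\mathcal R_T)$ by at most $Cb\|Z_+\|$. By Lemma 6(a), every stabilized plant in the support has $1/\Lambda\le C(1/\gamma_T+b\|Z_+\|)$. If $T$ is admissible, Lemmas 4 and 5 give

$$p/2\le C\big(\sqrt N/\gamma_T+\|Z_+\|\big).$$

For $T\ge T_0$, we have $C\|Z_+\|\le p/4$, and (a) follows. ∎

**Corollary 1.** In the setting of Theorem 1(b), $\mathcal L^*$ achieves $J\le C\gamma_T$ with probability at least $p$. Every stabilizing controller, even one designed from the exact model, has $J\ge c\gamma_T$.

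*Proof.* Lemma 7 gives the upper bound. For the lower bound, combine $\Lambda\le\sum_k2^{-k}\|H_k\|\le J$ with Lemma 6(a). ∎

For these plants, the required amount of data is thus comparable to the square of the best achievable disturbance gain. We next determine how $\gamma_T$ grows.

Suppose for the moment that the eigenvalues $\lambda_1,\dots,\lambda_r$ of $A_+$ are distinct, with real parts $a_1\ge\dots\ge a_r$. Let $b_i=v_i^*B_+\neq0$, where $v_i$ is a left eigenvector for $\lambda_i$. A *schedule* for $S\subseteq[r]=\{1,\dots,r\}$ is a map $k:S\to[r]$ such that the $b_i$ assigned to any one slot are linearly independent. Define

$$\operatorname{cost}(S)=\min_{\text{schedules }k}\ \sum_{i\in S}k(i)a_i.$$

**Theorem 2.** Let $(A,B)$ be stabilizable with $\alpha>0$.

(a) There are unique numbers $\kappa\ge\alpha$ and $\ell$ such that, for all integers $k\ge1$ and all $y>0$,

$$\big|\{T\in[k,k+1]:|\log\gamma_T-\kappa T-\ell\log T|>y\}\big|\le Ce^{-cy}.\tag{8}$$

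If $A_+$ is diagonalizable, then $\ell=0$.

(b) Let the $\lambda_i$ be distinct. Suppose that each $S$ with at least $r-1$ elements has an optimal schedule whose sum $\sum k(i)\lambda_i$ is shared by no other schedule for $S$. This holds, in particular, if the $\lambda_i$ are rationally independent. Then

$$\kappa=\operatorname{cost}([r])-\min_i\operatorname{cost}([r]\setminus\{i\}).\tag{9}$$

(c) If the $\lambda_i$ are distinct and any $\min(m,r)$ of the $b_i$ are linearly independent, then

$$\kappa=a_1+a_{m+1}+a_{2m+1}+\cdots,\tag{10}$$

where the sum runs over indices at most $r$.

*Proof.* (a) The functions $F_0=\det(\mathcal R_T\mathcal R_T^*)$ and $F_1=\operatorname{tr}\operatorname{adj}(\mathcal R_T\mathcal R_T^*)$ are exponential polynomials in $T$. They are nonzero, since $(Z_+,B_+)$ is controllable for small $T>0$. Wherever $F_0\neq0$, we have $\gamma_T^2\le F_1/F_0\le r\gamma_T^2$. Lemma 2 gives (8) with

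$$2\kappa=a(F_1)-a(F_0),\qquad2\ell=q(F_1)-q(F_0).$$

Property (8) determines both numbers, and $\gamma_T\ge ce^{\alpha T}$ gives $\kappa\ge\alpha$. For diagonalizable $A_+$, no polynomial factors occur.

(b) Passing to eigenvector coordinates changes $\gamma_T$ by a bounded factor and so preserves $\kappa$. Row $i$ of $\mathcal R_T$ becomes $\rho_i=\sum_{k=1}^re^{-k\lambda_iT}e_k\otimes b_i$. Hence

$$\Omega_S:=\bigwedge_{i\in S}\rho_i=\sum_{k:S\to[r]}e^{-T\sum_{i\in S}k(i)\lambda_i}\bigwedge_{i\in S}(e_{k(i)}\otimes b_i).$$

A term is nonzero exactly when $k$ is a schedule. By hypothesis, one of the most slowly decaying terms cannot cancel. Lemma 2 therefore gives $a(\|\Omega_S\|^2)=-2\operatorname{cost}(S)$. The Gram identities $F_0=\|\Omega_{[r]}\|^2$ and $F_1=\sum_i\|\Omega_{[r]\setminus\{i\}}\|^2$ now yield (9).

(c) Here a schedule is any map with at most $m$ indices per slot. Order $\mathbb C$ by real part, breaking ties by imaginary part. Moving an index to an earlier slot with free space strictly decreases $\sum k(i)\lambda_i$ in this order. So does swapping two indices when the larger eigenvalue has the later slot. The unique minimizer therefore fills the slots in decreasing order of the eigenvalues, and (b) applies.

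The minimum in (9) is attained by deleting $a_1$. Thus

$$\kappa=\sum_{i=1}^r\Big(\Big\lceil\frac im\Big\rceil-\Big\lceil\frac{i-1}m\Big\rceil\Big)a_i,$$

which is (10). ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, with $\alpha>0$. As $N\to\infty$,

$$\frac1{f_{\min}(N)}=\frac{\log N}{2\kappa}+O(\log\log N).$$

If $A$ is hyperbolic, the remainder is $-(\ell/\kappa)\log\log N+O(1)$. The learner $\mathcal L^*$ attains these rates.

*Proof.* For large $Y$, let $T_Y$ be the large solution of $\kappa T+\ell\log T=\log Y$. Then $\kappa T_Y=\log Y-\ell\log\log Y+O(1)$. Consider a unit interval beyond $T_0$ at distance $j$ from $T_Y$. By (8), the conditions $\gamma_T\le Y$ and $T\le T_Y$ disagree there on a set of measure at most $Ce^{-cj}$. Summing over intervals gives

$$|\{T\ge T_0:\gamma_T\le Y\}|=T_Y+O(1).$$

By Theorem 1(a), admissible periods beyond $T_0$ satisfy $\gamma_T\le C\sqrt N$. By (3) and Lemma 7, all periods beyond $T_0$ with $L_T\gamma_T\le c\sqrt N$ are admissible for $\mathcal L^*$, apart from a fixed set of finite measure. Finally, $L_T\gamma_T$ also satisfies (8), with the same $\kappa$ and, in the hyperbolic case, the same $\ell$. ∎

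### D. Marginal Plants

**Theorem 4.** Let Assumptions 1 and 2 hold, with $\alpha=0$. Let $\nu$ be the size of the largest Jordan block of $A$ on the imaginary axis. For large $N$,

$$\frac{c\,N^{-1/(2\nu)}}{\log N}\le f_{\min}(N)\le C\,N^{-1/(2\nu)},$$

and $\mathcal L^*$ attains the upper bound. The logarithm can be removed in each of the following cases:

(i) $\nu$ is even, or a block of size $\nu$ has a nonzero imaginary eigenvalue.

(ii) In some Jordan basis, the rows of $B$ belonging to a block of size $\nu$ at zero have rank one.

These cases include all plants with $m=1$ or $\nu\le2$.

*Proof. Upper bound.* Use complex coordinates with $A=\operatorname{diag}(A_s,\,i\omega_1I+J_1,\,i\omega_2I+J_2,\dots)$. Here $A_s$ is Hurwitz, the $\omega_j$ are distinct, and each $J_j$ is a nilpotent Jordan matrix. As in low-gain design [17], let $D_j$ equal $\operatorname{diag}(T^{k-1},\dots,T,1)$ on each Jordan block of size $k$. Then

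$$D_j^{-1}(TJ_j)D_j=J_j,\qquad D_j^{-1}B_j=\bar B_j+O(1/T),$$

where $\bar B_j$ keeps the last row of each block of $B_j$ and is zero elsewhere. Let $S_T$ be block diagonal, with $I$ for $A_s$, $TD_j$ if $\omega_j=0$, and $D_j$ otherwise. For $T\geq1$, we have $\|S_T\|\le T^\nu$ and $\|S_T^{-1}\|\le1$.

Let $\|\Theta'-\Theta\|\le\epsilon\le T^{-\nu}$, and block diagonalize $A'$ by $V=I+O(\epsilon)$. Its imaginary-axis blocks become $i\omega_jI+J_j+O(\epsilon)$. Put $X_j=D_j^{-1}T(J_j+O(\epsilon))D_j=J_j+O(\epsilon T^\nu)$ and $\mu_j=e^{i\omega_jT}$. After scaling by $S_T$, block $j$ of $\Phi'$ is $\mu_je^{X_j}$. Block $j$ of $\Gamma'$ is

$$\int_0^1e^{tX_j}dt\,D_j^{-1}B_j'\quad(\omega_j=0),\qquad(\mu_je^{X_j}-I)(i\omega_jI+X_j/T)^{-1}D_j^{-1}B_j'\quad(\omega_j\ne0).$$

Also $S_T^{-1}VS_T=I+O(\epsilon T^\nu)$. Hence $(S_T^{-1}\Phi'S_T,S_T^{-1}\Gamma')$ is within $O(\epsilon T^\nu+1/T)$ of the pair with blocks

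$$(0,\,-A_s^{-1}B_s),\qquad\Big(e^{J_j},\int_0^1e^{tJ_j}dt\,\bar B_j\Big),\qquad\Big(\mu_je^{J_j},\frac{(\mu_je^{J_j}-I)\bar B_j}{i\omega_j}\Big),\tag{11}$$

for the stable part, $\omega_j=0$ and $\omega_j\neq0$, respectively.

Restrict $T$ so that the numbers $e^{i\omega T}$, $\omega\in\{0\}\cup\{\omega_j\}$, are pairwise at least $\delta$ apart. For small fixed $\delta$, such periods fill at least half of $[0,t]$ for all large $t$. Every nonzero left null vector $v$ of $J_j$ satisfies $v^*\bar B_j=v^*B_j\ne0$. By the Hautus test, the pairs (11) with $\delta$-separated phases therefore form a compact subset of $\mathcal O$.

By Lemma 3 and continuity, if two pairs are within a fixed small distance of the same point of this set, the gain of either stabilizes the other. Apply this to $\hat\Theta$ and $\Theta+\Delta$, using (3) and the coordinate invariance of $\mathcal K$. All the selected periods in $[T_0,cN^{1/(2\nu)}]$ are admissible.

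*General lower bound.* Take a block of size $\nu$ at $i\omega$ and add $\lambda^\nu$ to its lower left entry. If $\omega\ne0$, make the conjugate change in the conjugate block. If $\omega=0$, require $\lambda^\nu\in\mathbb R$. This gives a real perturbation $\Delta_A(\lambda)$ of norm at most $C|\lambda|^\nu$, which creates the eigenvalue $i\omega+\lambda$.

Choose $\lambda=cN^{-1/(2\nu)}$ and $\Delta=[\Delta_A(\lambda)\;\Delta_B]$, with $\Delta_B$ as in Theorem 1. If $T$ is admissible and $\lambda T\ge\log2$, then Lemmas 4, 5 and 6(b) give $p/2\le C\sqrt Ne^{-\lambda T}$. Thus $T\le CN^{1/(2\nu)}\log N$.

*Case (i).* For large $T$, we can choose an imaginary $\lambda$ with $|\lambda|\le2\pi/T$ and $(i\omega+\lambda)T\in2\pi i\mathbb Z\setminus\{0\}$. The corresponding left eigenvector satisfies $v^*\Phi=v^*$ and $v^*\Gamma=0$, so no controller stabilizes this plant. Admissibility therefore requires $CT^{-\nu}>N^{-1/2}$.

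*Case (ii).* A change of basis within the block makes its rows of $B$ equal to $e_\nu b^{\mathsf T}$. Use $\Delta_A(s/T)$ with $s$ uniform on $I=[L,L+1]$, $L\ge1$. We show that for a large fixed $L$, no controller stabilizes a set $E\subseteq I$ with $|E|\ge p/2$. Lemma 4 then gives $T\le CN^{1/(2\nu)}$. The constants in the rest of this proof do not depend on $L$.

Let $J_0$ be the nilpotent Jordan block of size $\nu$ and put $X(s)=J_0+s^\nu e_\nu e_1^{\mathsf T}$. After the scaling above, the sampled block is $\big(e^{X(s)},\int_0^1e^{tX(s)}dt\,e_\nu b^{\mathsf T}\big)$. The eigenvalues of $X(s)$ are $s_j=se^{2\pi ij/\nu}$, and every entire function $g$ satisfies

$$g(X(s))_{kl}=\frac1\nu\sum_{j=0}^{\nu-1}s_j^{k-l}g(s_j).\tag{12}$$

Only $\nu$ rows of $M$ depend on $s$. By (12) and multilinearity of the determinant, $s^{\nu^2}\chi(\zeta;s)$ belongs, as a function of $s$, to a finite-dimensional space of exponential polynomials that depends only on $\nu$.

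Suppose that $|E|\ge p/2$. On $|\zeta|<1$, define the holomorphic function

$$Q(\zeta)=\frac1{|E|}\int_E\log\chi(\zeta;s)\,ds,$$

using the logarithms that vanish at $\zeta=0$. Inequality (2) implies $\int_I\log(\max_I|F|/|F|)\le C$ for nonzero $F$ in this space. The factor $s^{\nu^2}$ varies by a bounded ratio on $I$. It follows that $|\chi(\zeta;s)e^{-Q(\zeta)}|\le C$ for all $s\in I$ and $|\zeta|<1$. Cauchy's estimate at $\zeta=0$ now gives

$$|\operatorname{tr}M(s)+Q'(0)|\le C\qquad(s\in I).$$

By (12), $s^\nu(\operatorname{tr}M(s)+Q'(0))$ also lies in a fixed space of exponential polynomials. In it, $e^s$ is multiplied by a monic polynomial of degree $\nu$: the term $\operatorname{tr}e^{X(s)}$ contributes $s^\nu$, and $\operatorname{tr}(\Gamma K_x)$ contributes only $1,s,\dots,s^{\nu-1}$. After substituting $s=L+t$, the coefficient of $t^\nu e^t$ is therefore $e^L$. Equivalence of norms gives $e^L\le C(L+1)^\nu$, which fails for large $L$. ∎

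The formulation in [1] asks for stability under aperiodic sampling. For integrator chains, this does not change the rate.

**Corollary 2.** In Theorem 4, suppose that zero is the only eigenvalue on the imaginary axis. Then the bounds on $f_{\min}$ remain valid when stability is required for all sampling sequences $t_k\to\infty$ with gaps at most $T$. A static gain suffices.

*Proof.* The lower bounds carry over because periodic sampling is a special case. For the upper bound, apply the scaling above with $\tau=T/\delta$ in place of $T$, and measure time in units of $\tau$. With a disturbance $d$, the scaled integrator state obeys

$$\dot y=J_1y+(\bar B_1+O(1/\tau))u+\bar d,\qquad\|\bar d\|\le C\|d\|.$$

Fix $\bar K$ with $J_1+\bar B_1\bar K$ Hurwitz, and hold $u=\bar Ky$ between samples. The sampling error in $y$ is at most $C\delta(\sup\|y\|+\sup\|d\|)$. For small fixed $\delta$ and large $T$, variation of constants gives $\sup\|y\|\le C(\|y(0)\|+\sup\|d\|)$. Hence

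$$\sup\|z\|\le CT^\nu(\|x(0)\|+\sup\|d\|).$$

The same estimate holds with a sufficiently slow exponential weight. By small gain, this one gain locally exponentially stabilizes every $C^1$ plant with equilibrium at the origin and Jacobian within $cT^{-\nu}$ of $\Theta$. For $T\le cN^{1/(2\nu)}$, these include all plants in Definition 1. ∎

On the event in (3), they also include the entire least squares confidence ball, so a robust design on that ball is feasible.

**Remark 1.** If $\alpha<0$ and $N$ is large, then on the event in (3), $\mathcal L^*$ returns the stabilizing gain zero for every $T\ge T_0$. Hence $f_{\min}(N)=0$.

### E. Gaussian Process Models

We now replace Assumption 2 by the prior used in [1].

**Assumption 3.** We have $h=f+g$ with a known $C^1$ function $f$. The components of $g$ are independent zero-mean GPs with known squared-exponential kernels, conditioned on $h(0)=0$. The origin is interior to $\mathcal Z$.

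Let $\mathcal L^*$ use the posterior mean of $\Theta$ as $\hat\Theta$. Put $\kappa=0$ if $A$ is Hurwitz. Probabilities now include the draw of the plant.

**Theorem 5.** Under Assumptions 1 and 3, $\kappa$ is almost surely given by (10). Fix $\tau>0$ and use the period $T=\tau\log N$. As $N\to\infty$,

$$\Pr(\mathcal L^*\text{ fails to stabilize and }2\kappa\tau<1)\to0,$$

while every sequence of learners satisfies

$$\Pr(\text{the learner stabilizes and }2\kappa\tau>1)\to0.$$

Consequently, the best possible probability of stabilization converges to $\Pr(2\kappa\tau<1)$.

*Proof.* The gradient of each GP at the origin is independent of its value there, so $\Theta$ has a nondegenerate Gaussian law. Almost surely, $A$ is hyperbolic with distinct eigenvalues. Given $A$, the independence condition of Theorem 2(c) fails only on a proper algebraic set of matrices $B$. This proves (10), as well as almost sure stabilizability.

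Next, $T^{-1}\log\gamma_T\to\kappa$ in probability on $\{\alpha>0\}$. To see this, condition on the direction $\Theta_0=\Theta/\|\Theta\|$, so that $t=\|\Theta\|$ has a density. We have

$$\gamma_T(t\Theta_0)=\gamma_{tT}(\Theta_0)/t,\qquad\kappa(t\Theta_0)=t\kappa(\Theta_0).$$

By (8), the set $E=\{s>0:|\log\gamma_s(\Theta_0)-\kappa(\Theta_0)s|>\sqrt s\}$ has finite measure. Thus $|\{t:tT\in E\}|=|E|/T\to0$, which proves the convergence. In particular,

$$\gamma_{\tau\log N}=N^{\kappa\tau+o(1)}\quad\text{in probability on }\{\alpha>0\}.\tag{13}$$

The same conditioning shows that $\Pr(2\kappa\tau=1)=0$.

For the first limit, fix $\varepsilon>0$. Local polynomial regression estimates the gradient of a $C^k$ function at an interior point with error $O_P(N^{-(k-1)/(2k+n+m)})$ [18]. The paths of $g$ are almost surely $C^\infty$. Hence some estimator is within $N^{-1/2+\varepsilon}$ of $\Theta$ with probability tending to one.

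The posterior is Gaussian, and among balls of a given radius, the one centered at its mean has the largest probability [19]. The posterior mean therefore has the same property. Now apply (13) and Lemma 7 on $\{0<\kappa\tau<1/2-2\varepsilon\}$, where the constants of that lemma are almost surely finite. For Hurwitz $A$, the gain is zero with probability tending to one. Let $\varepsilon\to0$.

For the second limit, write $g=\mathbb E[g\mid\Theta]+\tilde g$. The remainder $\tilde g$ is independent of $\Theta$. The first term is affine in $\Theta$, with coefficients bounded on $\mathcal Z$. Given $\tilde g$, the data and the learner's random seed, the controller is fixed and $\Theta$ is Gaussian with precision matrix of norm at most $CN$. Each entry thus has conditional density at most $C\sqrt N$ given the others. Lemma 5, applied conditionally on $A$, yields

$$\Pr(\text{the learner stabilizes and }\Lambda\ge N^{1/2+\varepsilon})\le CN^{-\varepsilon}.$$

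On $\{\kappa\tau>1/2+2\varepsilon\}$, Lemma 6(a) and (13) force $\Lambda\ge N^{1/2+\varepsilon}$ for every stabilizing controller, outside an event of vanishing probability. Let $\varepsilon\to0$. ∎

## V. Evaluation

We evaluate the laws analytically on three plants under Assumptions 1 and 2.

**Planar quadrotor.** The model in [1] fits Assumption 2, with two trigonometric features added to the linear ones. At hover, the horizontal position and pitch form a chain of four integrators driven by the thrust difference. The altitude forms a chain of two driven by the total thrust. Thus $\nu=4$, and Theorem 4 and Corollary 2 give

$$f_{\min}(N)\asymp N^{-1/8}$$

for both periodic and aperiodic sampling. The required data grow as the eighth power of the period, consistent with the observation in [1] that a little frequency replaces much data. The computed frequency in Fig. 2 of [1] falls from about $18.6$ Hz at $N=250$ to $9.4$ Hz at $N=1000$, roughly as $N^{-1/2}$. In the sense of Definition 1, no learner can sustain that rate.

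**Inverted pendulum.** For $\ddot\theta=a^2\sin\theta+u$ with $a>0$, there is one unstable eigenvalue and $\gamma_T\asymp e^{aT}$. The required data are of order $e^{2aT}$. Halving the control frequency therefore squares the data requirement, up to a constant factor.

**Actuator geometry.** Let $A=\operatorname{diag}(4,2,1)$, and let $b_1,b_2,b_3$ be the nonzero rows of $B$. Theorem 2 gives:

| Actuation | $\kappa$ |
|---|---|
| One input | 7 |
| Two independent inputs, $b_1\parallel b_2$ | 6 |
| Two inputs in general position | 5 |
| Two independent inputs, $b_2\parallel b_3$ | 4 |
| Three independent inputs | 4 |

General position is not optimal. Two suitably aligned actuators achieve the same exponent as full actuation.

## VI. Discussion

Data and frequency play different roles in performance. For unstable hyperbolic plants at long periods, Corollary 1 shows that data beyond a constant multiple of the stability threshold improve the peak disturbance gain by at most a constant factor. Shortening the period improves the optimal gain at the exponential rate $\kappa$, in the sense of (8).

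The results are local and asymptotic. They do not estimate the region of attraction, and we have not optimized the constants. Certificates such as those of [1] remain useful for a given data set.

Some restriction on the controller is necessary. A switching controller can stabilize any compact set of stabilizable discrete-time linear plants [20], because it keeps learning during operation. Our lower bounds concern controllers of the form (1), and we have not determined whether linear time-varying controllers can lower $\kappa$.

Two other cases remain open. For exponentially unstable or undamped oscillatory plants under aperiodic sampling, we prove only the lower bounds. We also do not know whether the logarithm in Theorem 4 is needed outside cases (i) and (ii).

## VII. Conclusion

For local stabilization by smooth time-invariant controllers under periodic sampling, the linearization determines how data can replace control frequency. With linearly parameterized models, marginal plants require polynomially many samples in the period, with a degree set by their longest imaginary-axis Jordan chain. Unstable plants require exponentially many, with an exponent that generically sums the real part of every $m$-th unstable eigenvalue. The same exponent gives a sharp threshold for squared-exponential GP models. Regression followed by one Lyapunov equation attains these exponents.
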